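# Nested Promising Area Search and the Critical Dimension of Local Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the number of simulation runs needed to find an approximate local minimizer with the number needed merely to check one. The dimension $d$ is fixed, the objective has Hölder smoothness $s\ge1$ and a bounded initial optimality gap, and runs give independent function estimates with bounded variance. The smoothness and the bounds are known. We propose a promising area method whose cost, as the tolerance $\epsilon$ tends to zero, exceeds that of a single check by at most a subpolynomial factor when $d(1-1/s)\le4$. When $d(1-1/s)>4$, we show that every algorithm pays a polynomial factor for neighborhoods of radius of order $\epsilon^{1/s}$. For Lipschitz objectives and small tolerances, the method is minimax optimal up to a constant in every dimension, and its budget does not depend on the size of the feasible region. For objectives on $\mathbb R^d$ with Lipschitz gradient, a point with gradient norm at most $\zeta$ can be found with $\zeta^{-4-o(1)}$ runs if and only if $d\le8$. The known bound for stochastic trust-region methods in this setting is $\tilde O(\zeta^{-6})$.

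**Keywords:** promising area search • surrogate models • sample complexity • minimax lower bounds

## 1. Introduction

When a system can be evaluated only by stochastic simulation, the cost of optimizing it is dominated by the number of simulation runs. Global optimality is usually too expensive, so many algorithms aim for a local optimum. The hope is that the cost will then be governed by a small neighborhood of the answer, and not by the size of the solution space or the quality of the starting point.

For differentiable objectives, the standard local methods are stochastic approximation (Kiefer and Wolfowitz 1952, Spall 1992) and stochastic trust-region methods (Chang et al. 2013, Chen et al. 2018). Suppose that the gradient is Lipschitz and that common random numbers are unavailable. The best bound we know of for reaching gradient norm $\zeta$ on $\mathbb R^d$ is then $\tilde O(\zeta^{-6})$ runs (see Ha et al. 2024), where $\tilde O$ hides logarithmic factors. This is the product of $\zeta^{-2}$ steps and $\zeta^{-4}$ runs per step.

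For nondifferentiable objectives, an important alternative is promising area search. COMPASS (Hong and Nelson 2006) samples a discrete space in an adaptively chosen region around the best solution found. The SPAS algorithm of Fan and Hu (2018) carries the idea to Lipschitz objectives on continuous spaces, using a surrogate model to position the region. Their proof shows that every limit point minimizes the objective over a ball of prescribed radius $\delta$, but it gives no rate. Rates are known for global optimization (e.g., Wang et al. 2018), where the worst-case budget is proportional to the volume of the solution space.

In this paper, we determine when the hope behind local methods is justified. Call $x$ a $(\delta,\epsilon)$-local minimizer if no feasible point within distance $\delta$ of $x$ is better by more than $\epsilon$. Let the objective have smoothness $s\ge1$ with constant $L$, let its initial optimality gap be at most $\Delta$, and let the noise variance be at most $\sigma^2$. Put

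$$K=\delta(L/\epsilon)^{1/s},\qquad V=K^d\sigma^2/\epsilon^2,\qquad T=\Delta/\epsilon,\qquad \gamma=d(1-1/s). \tag{1}$$

When $K$ exceeds a constant and $\sigma\ge\epsilon$, checking one given candidate takes order $V$ runs (Section 4.1). Moving from one neighborhood to the next finds a solution in $\tilde O(VT)$ runs. The question is how much of the factor $T$ is necessary.

We answer it with an algorithm called nested promising area search (NPAS) and with lower bounds for all algorithms. Fix $d,s,L,\Delta,\sigma$, let the solution space be a cube or $\mathbb R^d$, let $K\ge1$, and let $\epsilon\to0$. We prove the following bounds on the number of runs.

| Regime | Sufficient | Necessary |
|---|---|---|
| $\gamma<2$ | $O(V)$ | $\Omega(V)$ |
| $2\le\gamma<4$ | $V(\log T)^{O(1)}$ | $\Omega(V)$ |
| $\gamma=4$ | $V\exp(O(\sqrt{\log T}))$ | $\Omega(V)$ |
| $\gamma>4$ | $VT^{(\gamma-4)/2+o(1)}$ | $\Omega(VT^{(\gamma-4)/(d+2)})$ on $\mathbb R^d$, for fixed $K$ |

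The bound $\Omega(V)$ requires $K$ to exceed a constant and the cube to contain a ball of radius $\delta$. On a bounded cube, the last lower bound holds with a smaller positive exponent. Thus, finding is essentially as cheap as checking exactly up to the critical dimension $4s/(s-1)$.

For the Lipschitz problems studied by Fan and Hu (2018), the critical dimension is infinite and the optimal budget is $\Theta(\sigma^2(L\delta)^d/\epsilon^{d+2})$. For Lipschitz gradients, the critical dimension is eight. In that case we improve the exponent six for all $d\le11$, and we show that the optimal exponent is four precisely when $d\le8$.

The threshold has a simple explanation. A decrease of $t\epsilon$ can be detected with $t^2$ times fewer runs than a decrease of $\epsilon$. At that precision, the region to be searched consists of about $t^\gamma$ cubes, each of which can be modeled with $V/t^2$ runs. Random sampling reduces the number of cubes that must be examined to its square root. Scale $t$ therefore costs about $Vt^{\gamma/2-2}$ runs.

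The closest earlier work concerns exact evaluations in fixed dimension, beginning with Vavasis (1993). Bubeck and Mikulincer (2024), Hollender and Zampetakis (2023), and Zhou et al. (2026b) confine a stationary point to shrinking boxes. Ou et al. (2026) and Zhou et al. (2026a) identify dimensions in which gradient descent is optimal. For Lipschitz gradients, the query counts in these papers are polynomial in $1/\zeta$ once $d\ge2$. Replacing each query by a full-precision estimate therefore cannot give the exponent four.

We borrow several devices from the literature:

- **Penalties.** Our distance penalties are those of Ekeland (1974), accumulated with summable weights as in Borwein and Preiss (1987). The trapping algorithms above relax their tolerances in a similar way.
- **Sampling and exploration.** The square-root gain from a random start is due to Aldous (1983). Sampling, descending briefly, and then exploring one component of a sublevel set is the single-grid method of Ou et al. (2026). NPAS turns this pattern into a recursion over precisions that needs no derivatives and makes only two calls to the next finer precision.
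- **Hard examples.** Our lower bound uses a noisy version of the adversary argument of Aaronson (2006). Its geometry is related to the rooms and coupled paths of Ou et al. (2026) and to the channels and platforms of Zhou et al. (2026a).

Section 2 describes the problem and the algorithm. Section 3 proves the upper bounds. Section 4 constructs the worst-case examples and identifies the critical dimension. Section 5 concludes.

## 2. Nested Promising Area Search

The problem is

$$\min_{x\in\mathbb X}\{H(x)=\mathbb E[h(x,\phi)]\}, \tag{2}$$

where $h(x,\phi)$ is the output of one simulation run at $x$. The set $\mathbb X\subseteq\mathbb R^d$ is a product of closed, possibly unbounded, intervals and contains the starting point $0$. When $s=1$, it may be any closed set containing $0$.

We write $\|\cdot\|$ for the maximum norm and $B(x,r)$ for its closed balls in $\mathbb R^d$. A point $x\in\mathbb X$ is a *$(\delta,\epsilon)$-local minimizer* if

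$$H(x)\le H(y)+\epsilon\quad\text{for all }y\in\mathbb X\cap B(x,\delta).$$

We count simulation runs only. Computations with surrogate models are treated as free.

### 2.1. Algorithm Description

To describe and analyze the algorithm, we choose units in which $\delta=\epsilon=1$. Then $L=K^s$, $\Delta=T$, and $V=K^d\sigma^2$.

The algorithm works on *tasks* $(P,G,x)$. Here $P\subseteq\mathbb X$ is a closed promising area, $x\in P$ is the incumbent, and $G=\max\{H+p,q\}$ for known continuous functions $p$ and $q$, with $q\equiv-\infty$ allowed. This form is preserved by adding a known continuous function and by taking the maximum with a constant. Replacing $H$ by a surrogate changes $G$ by at most the error of the surrogate.

The *gap* of a task is $G(x)-\inf_PG$. An *$\alpha$-solution* is a point $z\in P$ such that

$$G(z)\le G(x)\qquad\text{and}\qquad G(z)\le G(y)+\alpha\ \text{ for all }y\in P\cap B(z,1).$$

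It suffices to find a $1$-solution of $(\mathbb X,H,0)$, a task with gap at most $T$.

All simulation is done through *probes*. A probe of a closed cube $Q$ that meets $P$, at precision $\eta$, fits local surrogates on $Q$ and returns a point $\hat x\in Q\cap P$ and a value $\hat m$. A single point counts as a cube. The probe is *correct* if

$$\hat m-\eta\le\min_{Q\cap P}G\le G(\hat x)\le\hat m+\eta. \tag{3}$$

Lemma 1 below gives the construction.

To *select from $x$ over* cubes $Q_1,\dots,Q_n$, probe $\{x\}$ and each $Q_i$ at precision $\eta$. If the smallest value returned for a cube is at least $2\eta$ below the value returned for $x$, output that cube's point and value. Otherwise, output $x$ and its value. When the probes are correct, (3) shows that the output $(u,\hat u)$ satisfies

$$G(u)\le G(x),\qquad |G(u)-\hat u|\le\eta,\qquad \hat u\le\min_{P\cap\bigcup_iQ_i}G+3\eta. \tag{4}$$

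### 2.2. Nested Promising Area Search (NPAS)

Let $\lambda_k=1/(4k^2)$, so that $\sum_{k\ge1}\lambda_k<1/2$. Choose scales $10=t_0<t_1<\dots<t_m=T$ and an error probability $\beta$ for each probe. Put

$$n_k=\Big\lceil\big(10k^2t_k/t_{k-1}^{1/s}\big)^{d/2}\Big\rceil.$$

Level $k$ receives a task $(P,G,x)$ with gap at most $t_k$. The algorithm applies level $m$ to $(\mathbb X,H,0)$. Within each level, probes and selections refer to the penalized function $F$ defined there.

Level $0$ sets $F=G+\frac14\|\cdot-x\|$, selects from $x$ over $B(x,40)$ at precision $1/16$, and returns the selected point. Level $k\ge1$ uses precision $\eta=t_{k-1}/10$ and proceeds as follows.

*Step* 0. Set $F=G+\lambda_k\|\cdot-x\|$. Tile $\mathbb R^d$ by a grid of closed cubes of side $t_{k-1}^{1/s}$. Let $\mathcal C$ be the set of cubes that meet $P\cap B(x,t_k/\lambda_k)$.

*Step* 1. Draw $\lceil n_k\log(1/\beta)\rceil$ cubes independently and uniformly from $\mathcal C$. Select from $x$ over them to obtain $(u,\hat u)$. Set $g=\hat u-9\eta$.

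*Step* 2. Apply level $k-1$ to $(P,\max\{F,g\},u)$ to obtain $v$. Probe $\{v\}$. If the value exceeds $g+2\eta$, return $v$.

*Step* 3. Probe a cube of $\mathcal C$ containing $v$. Call a cube probed in this step *low* if its value is at most $g+4\eta$. Whenever a cube is found to be low, probe every cube of $\mathcal C$ that touches it and has not yet been probed in this step. Let $P'$ be the intersection of $P$ with the union of all cubes so probed.

*Step* 4. Select from $v$ over the cubes probed in Step 3 to obtain a point $u'$. Apply level $k-1$ to $(P',F,u')$ and return the result.

If Step 3 finds no cube containing $v$, or would need more than $3^dn_k$ probes, the algorithm stops and reports failure.

The truncation in Step 2 makes the gap small enough for the next level. That call either solves the task or reaches a value that only a few cubes attain. In the second case, Step 3 can afford to explore the entire basin around $v$, and this basin becomes the new promising area.

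When $\gamma<2$, a simpler *direct form* suffices. Start from $(\mathbb X,H,0)$, and let $k$ decrease from $\lceil\log_2T\rceil+1$ to $1$. At stage $k$, with current task $(\mathbb X,G,x)$, put $t=2^{k-1}$ and $F=G+\lambda_k\|\cdot-x\|$. Select from $x$ over the single cube $B(x,t/\lambda_k)$ at precision $t/8$ to obtain $u$, and continue with $(\mathbb X,F,u)$. Return the last incumbent.

## 3. Sample Complexity of NPAS

From now on, $c$ and $C$ denote positive constants that depend only on $d$ and $s$ and may change from line to line. We suppose that $K\ge1$ and $T\ge20$, and we make three assumptions.

**Assumption 1 (A1).** *For each $x\in\mathbb X$, there is a polynomial $p_x$ of degree less than $s$ such that $|H(y)-p_x(y)|\le L\|y-x\|^s$ for all $y\in\mathbb X$.*

**Assumption 2 (A2).** *$H(0)-\inf_{\mathbb X}H\le\Delta$.*

**Assumption 3 (A3).** *Each run uses an independent copy of $\phi$, and $\operatorname{Var}h(x,\phi)\le\sigma^2$ for all $x\in\mathbb X$.*

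For $s=1$, Assumption A1 is Lipschitz continuity of $H$. For $s=2$ and $\mathbb X=\mathbb R^d$, it is equivalent to Lipschitz continuity of $\nabla H$, up to a constant factor in $L$. Assumption A3 allows unbounded noise but excludes common random numbers.

Let $N^*$ be the least $N$ for which some algorithm, given $\mathbb X$ and the parameters, makes at most $N$ runs and returns a $(\delta,\epsilon)$-local minimizer with probability at least $2/3$ on every problem satisfying A1–A3.

Until Theorem 1, we keep the units $\delta=\epsilon=1$. We first construct the probes, using the median elimination procedure of Even-Dar et al. (2006) to avoid a factor $\log K$.

**Lemma 1.** *Suppose that A1 and A3 hold. Let $a\ge1$ and $0<\beta\le1/2$. A cube of side at most $a\eta^{1/s}$ can be probed at precision $\eta$, correctly with probability at least $1-\beta$, using at most*

$$C(aK)^d(1+\sigma^2/\eta^2)\log(1/\beta)$$

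*runs.*

**Proof.** Divide the cube into at most $C(aK)^d$ subcubes of side at most $c\eta^{1/s}/K$. Intersect them with $\mathbb X$, and keep the resulting cells that meet $P$.

On each cell, let $IH$ be the tensor-product polynomial interpolant of $H$ with $\lceil s\rceil$ equally spaced nodes per nondegenerate side. For $s=1$, use any one point of the cell. The operator $I$ reproduces polynomials of degree less than $s$, and its norm is at most $C$ whatever the side lengths. Hence A1 gives $|IH-H|\le\eta/8$ for a suitable $c$. Let $\mu_i$ be the minimum of $\max\{IH+p,q\}$ over the part of cell $i$ in $P$.

By Chebyshev's and Hoeffding's inequalities, a median of batch means estimates the value at a node within $\eta'$, with error probability $\beta'\le1/2$, from $C(1+\sigma^2/\eta'^2)\log(1/\beta')$ runs. A budget of the same order therefore estimates $IH$ uniformly on a cell, and hence $\mu_i$, within $\eta'$.

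In round $j=1,2,\dots$, estimate $\mu_i$ afresh for every remaining cell, with

$$\eta_j=(3/4)^j\eta/24,\qquad\beta_j=2^{-j}\beta/6.$$

Keep the half of the cells with the smallest estimates, rounding up, and stop when one cell remains.

The estimate for the best remaining cell is inaccurate with probability at most $\beta_j$. By Markov's inequality, at least half of the estimates are inaccurate with probability at most $2\beta_j$. Outside these two events, either the best cell survives or an accurately estimated cell with no larger estimate survives. The smallest surviving $\mu_i$ then increases by at most $2\eta_j$. Summing over the rounds, the last cell has $\mu_i\le\min_l\mu_l+\eta/4$ with probability at least $1-\beta/2$.

Estimate $IH$ on the last cell within $\eta/8$, with error probability $\beta/2$. Return a minimizer and the minimum of the resulting surrogate for $G$ over the part of that cell in $P$. These satisfy (3). Finally, round $j$ treats at most $C(aK)^d2^{-j}$ cells, and $\sum_jj\,2^{-j}(16/9)^j<\infty$. This gives the stated budget. □

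The next lemma shows that a penalty confines the search while changing local optimality only slightly.

**Lemma 2.** *Let $(P,G,x)$ have gap at most $t$, and let $F=G+\lambda\|\cdot-x\|$ with $\lambda>0$. Every $y\in P$ with $F(y)\le F(x)$ lies in $B(x,t/\lambda)$. If $u\in P$ and $F(u)\le F(x)$, then every $\alpha$-solution of $(P,F,u)$ is an $(\alpha+\lambda)$-solution of $(P,G,x)$.*

**Proof.** If $F(y)\le F(x)$, then $\lambda\|y-x\|\le G(x)-G(y)\le t$. An $\alpha$-solution $z$ satisfies $G(z)\le F(z)\le F(u)\le G(x)$. On $B(z,1)$, the penalty differs from its value at $z$ by at most $\lambda$. □

These two lemmas are enough to analyze the direct form.

**Proposition 1.** *Suppose that A1–A3 hold, $\gamma<2$, and $0<\beta\le1/2$. Give each probe at stage $k$ error probability $\beta/(4k^2)$. Then the direct form returns a $1$-solution of $(\mathbb X,H,0)$ with probability at least $1-\beta$, using at most*

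$$CK^d\big[\sigma^2+T^\gamma(\log T)^{2d+2}\big]\log(1/\beta)$$

*runs.*

**Proof.** Each stage makes two probes, so all probes are correct with probability at least $1-\beta$. Suppose that they are, and that the task entering stage $k$ has gap at most $t=2^{k-1}$, as the first task does. By Lemma 2, $F$ attains its minimum in the probed cube. By (4), the next task has gap at most $4(t/8)=t/2$.

The last task therefore has gap at most $1/2$, so its incumbent is a $1/2$-solution. Applying Lemma 2 at every stage shows that this point is a $1$-solution of the original task.

At stage $k$, Lemma 1 applies with $a=Ck^2t^{1-1/s}$. The stage costs at most

$$CK^dk^{2d}2^{k\gamma}(1+\sigma^24^{-k})\log(4k^2/\beta).$$

Since $\gamma<2$, the terms containing $\sigma^2$ form a convergent series. Summing the other terms over $k\le\log_2T+2$ completes the proof. □

We now turn to the nested form.

**Proposition 2.** *Suppose that A1–A3 hold, $\sigma\ge T$, and $m\le C\log T$. For a suitable $\beta$, NPAS returns a $1$-solution of $(\mathbb X,H,0)$ with probability at least $2/3$, using at most*

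$$CV2^m(\log T)^2\Big[1+\sum_{k=1}^mk^d\,(t_k/t_{k-1})^{d/2}\,t_{k-1}^{(\gamma-4)/2}\Big] \tag{5}$$

*runs.*

**Proof.** In a call to level $k\ge1$, we have $|\mathcal C|\le(8k^2t_k/t_{k-1}^{1/s}+2)^d\le n_k^2$. Rank the cubes of $\mathcal C$ in increasing order of $\min_{Q\cap P}F$. Call the sample in Step 1 *good* if it includes a cube of rank at most $n_k$. Given the past, this fails with probability at most $(1-1/n_k)^{n_k\log(1/\beta)}\le\beta$.

Level $k$ is called at most $2^{m-k}$ times. Each call makes at most $Cn_k\log(1/\beta)$ probes of its own, or two if $k=0$. The total number of probes and samples is thus at most $T^C\log(1/\beta)$. Taking $\beta=T^{-C'}$ for a large constant $C'$, all probes are correct and all samples are good with probability at least $2/3$. We work on this event.

We prove by induction that level $k$, given a task with gap at most $t_k$, returns an $\alpha_k$-solution, where $\alpha_k=1/2+\sum_{i=1}^k\lambda_i<1$. At level $0$, Lemma 2 and (4) show that the selected point is within $1/4$ of $\inf_PF$. It is therefore a $1/2$-solution.

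Let $k\ge1$, and note that $\eta\ge1$. By Lemma 2, it suffices to show that the output is an $\alpha_{k-1}$-solution of $(P,F,u)$.

By (4), $g+8\eta\le F(u)\le g+10\eta$. The task in Step 2 therefore has gap at most $10\eta=t_{k-1}$. By induction, $F(v)\le F(u)$ and

$$\max\{F(y),g\}\ge F(v)-\alpha_{k-1}\quad\text{for all }y\in P\cap B(v,1).$$

If Step 2 returns $v$, then $F(v)>g+\eta\ge g+1$. The right-hand side then exceeds $g$, so $F(y)\ge F(v)-\alpha_{k-1}$, as required.

Otherwise, $F(v)\le g+3\eta$. Since $F(v)\le F(x)$, Lemma 2 places $v$ in a cube of $\mathcal C$. Every low cube $Q$ satisfies

$$\min_{Q\cap P}F\le g+5\eta<\hat u-3\eta,$$

whereas every sampled cube has minimum at least $\hat u-3\eta$ by (4). Because the sample is good, there are fewer than $n_k$ low cubes. Step 3 consequently ends within $3^dn_k$ probes.

By (4), the task in Step 4 has gap at most $4\eta\le t_{k-1}$. Its solution $z\in P'$ satisfies $F(z)\le F(v)\le g+3\eta$, so any cube $Q$ probed in Step 3 that contains $z$ is low.

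Now let $y\in P\cap B(z,1)$ satisfy $F(y)<F(z)$. By Lemma 2, $y$ lies in a cube of $\mathcal C$. That cube touches $Q$, because the grid has side greater than one. Hence $y\in P'$, and induction gives $F(y)\ge F(z)-\alpha_{k-1}$. This completes the induction.

Since $\sigma\ge T$, Lemma 1 bounds the cost of a probe at level $k\ge1$ by $CVt_{k-1}^{-2}\log T$, and at level $0$ by $CV\log T$. Moreover, $n_k\le Ck^d(t_k/t_{k-1})^{d/2}t_{k-1}^{\gamma/2}$. Summing over all calls gives (5). □

Choosing the scales and returning to the original units yields the upper bound.

**Theorem 1.** *Under A1–A3, with $K\ge1$ and $T\ge20$,*

$$N^*\le CK^d\,\frac{\max\{\sigma,\Delta\}^2}{\epsilon^2}\times\begin{cases}1,&\gamma<2,\\ (\log T)^C,&2\le\gamma<4,\\ \exp(C\sqrt{\log T})\,T^{(\gamma-4)/2},&\gamma\ge4.\end{cases}$$

**Proof.** Because $\sigma$ is only an upper bound, we may replace it by $\max\{\sigma,\Delta\}$. For $\gamma<2$, apply Proposition 1 and note that $T^\gamma(\log T)^{2d+2}\le CT^2$.

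For $2\le\gamma<4$, take $t_k=\min\{T,t_{k-1}^{1+(4-\gamma)/d}\}$. Then $m\le C\log\log T$, and the $k$th summand in (5) is at most $k^d$.

For $\gamma\ge4$, take $t_k=\min\{T,t_{k-1}\exp(\sqrt{\log T})\}$. Then $m\le1+\sqrt{\log T}$, and (5) gives the claim. □

In the Lipschitz case, we also obtain almost sure local convergence, with a rate.

**Corollary 1.** *Suppose that A1–A3 hold with $s=1$ and $\sigma>0$. For $K\ge1$ and $T\ge20$,*

$$N^*\le C(L\delta/\epsilon)^d\big[\sigma^2/\epsilon^2+\log^{2d+2}(\Delta/\epsilon)\big].$$

*For each fixed $\delta$, there is also an algorithm whose recommendation $x_N$ after $N$ runs satisfies, with probability one for all large $N$,*

$$H(x_N)-\min_{\mathbb X\cap B(x_N,\delta)}H\le C\Big(\frac{\sigma^2(L\delta)^d\log\log N}{N}\Big)^{1/(d+2)}.$$

*If $\mathbb X$ is compact, the distance from $x_N$ to the set of local minimizers tends to zero with probability one.*

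**Proof.** The first bound is Proposition 1 with $\gamma=0$.

For the second, run the direct form successively with $\epsilon_i=2^{-i}$ and $\beta_i=i^{-2}$, starting from a large index. Allot each execution its full budget, and recommend the latest output. By the Borel–Cantelli lemma, only finitely many executions fail. For large $i$, the cumulative budget through execution $i$ is of order $\sigma^2(L\delta)^d\epsilon_i^{-d-2}\log i$. Inverting this relation gives the rate.

By continuity, every limit point $x$ of $\{x_N\}$ satisfies $H(x)\le H(y)$ for all $y\in\mathbb X$ with $\|y-x\|<\delta$. Compactness gives the last assertion. □

## 4. Worst-Case Examples

In this section, $\mathbb X=[-D,D]^d$ with $\delta\le D\le\infty$, where $D=\infty$ means $\mathbb R^d$. The noise is additive and $\mathcal N(0,\sigma^2)$. All our lower bounds rest on the following lemma, which charges a difference between two objectives only to the larger one.

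**Lemma 3.** *Let $\{H_\omega\}$ be a family of objectives, and let $(\omega,\tilde\omega)$ be a random pair with the same law as $(\tilde\omega,\omega)$. Suppose that, with probability at least $3/4$, no answer is correct for both $H_\omega$ and $H_{\tilde\omega}$. Suppose also that*

$$\mathbb E\big[(H_\omega(x)-H_{\tilde\omega}(x))_+^2\mid\omega\big]\le\nu\quad\text{for all }\omega\text{ and }x.$$

*An algorithm that makes at most $N$ runs and succeeds with probability at least $2/3$ on every $H_\omega$ must have $N\ge\sigma^2/(16\nu)$.*

**Proof.** We may assume that the algorithm makes exactly $N$ runs on every objective, at points $X_1,\dots,X_N$. Let $\mathbb P$, $\tilde{\mathbb P}$, and $\mathbb Q$ be the laws of its history and output under $H_\omega$, $H_{\tilde\omega}$, and $\min\{H_\omega,H_{\tilde\omega}\}$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\frac1{2\sigma^2}\,\mathbb E_{\mathbb P}\sum_{i=1}^N(H_\omega(X_i)-H_{\tilde\omega}(X_i))_+^2.$$

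The law $\mathbb P$ does not depend on $\tilde\omega$, so the average of this quantity is at most $N\nu/(2\sigma^2)$. By Pinsker's and Jensen's inequalities, the total variation distance satisfies $\mathbb E\,\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{N\nu}/(2\sigma)$. By symmetry, the same holds for $\tilde{\mathbb P}$.

Whenever the sets of correct answers are disjoint, $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\ge1/3$. The triangle inequality now gives $1/4\le\sqrt{N\nu}/\sigma$. □

### 4.1. A Single Flat Neighborhood

The first example is the usual hidden bump, placed at the bottom of a bowl.

**Proposition 3.** *There is a constant $K_0\ge1$, depending only on $d$ and $s$, such that $N^*\ge cV$ whenever $K\ge K_0$.*

**Proof.** Let $\chi$ be smooth and supported in the interior of $B(0,1)$, with $0\le\chi\le1=\chi(0)$. Define

$$\bar H(x)=c_1L\sum_{i=1}^d(|x_i|-\delta/4)_+^s,\qquad H_z(x)=\bar H(x)-2\epsilon\,\chi\big((x-z)/b\big),\qquad b=C_1\delta/K.$$

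For small $c_1$ and large $C_1$, these functions satisfy A1. For large $K$, we can choose $M\ge\max\{4,cK^d\}$ disjoint cubes $B(z,b)$ inside $B(0,\delta/4)$. Each corresponding $H_z$ has initial gap at most $2\epsilon$.

Every $(\delta,\epsilon)$-local minimizer of $H_z$ lies in $B(z,b)$. Indeed, if $\|x\|\le3\delta/4$ and $x\notin B(z,b)$, moving to $z$ gains at least $2\epsilon$. If $\|x\|>3\delta/4$, moving a largest coordinate toward zero by $\delta/2$ gains at least $c_1(K/2)^s\epsilon>\epsilon$.

Apply Lemma 3 to two independent, uniformly chosen centers, with $\nu=4\epsilon^2/M$. □

This example also justifies calling $V$ the cost of checking. Consider deciding whether a given $x$ is a $(\delta,\epsilon/2)$-local minimizer or is not even a $(\delta,\epsilon)$-local minimizer. If $\sigma\ge\epsilon$, probes of $\{x\}$ and $B(x,\delta)$ decide this with $O(V)$ runs. Conversely, a test at a corner of $B(0,\delta/4)$ must distinguish $\bar H$ from every $H_z$. The relative entropy after $N$ runs, averaged over $z$, is at most $2N\epsilon^2/(M\sigma^2)$, so $\Omega(V)$ runs are necessary.

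### 4.2. A Chain of Thin Chambers

Suppose now that $\gamma>4$, so that $s>1$ and $d\ge5$. We construct a narrow descending valley that passes through many thin chambers. At the entrance of each chamber, the valley turns in a random direction and continues as a groove in the floor. The groove is initially so shallow that detecting its direction costs order $\sigma^2/\epsilon^2$ runs. The chambers are large enough to hide their exits, yet small enough that later chambers cannot be found by guessing.

Write $x=(\tau,y)\in\mathbb R\times\mathbb R^{d-1}$. For a large number $S$, put

$$n=\lfloor S^{(\gamma-4)/(d+2)}\rfloor,\qquad\ell=\frac S{2n},\qquad w=S^{1/s},\qquad\rho=w(\ell/w)^{d/(2d-2)}.$$

As $S\to\infty$, we have $\ell/w\to\infty$, because $\gamma/d>(\gamma-4)/(d+2)$. Hence $w=o(\rho)$ and $\rho=o(\ell)$. Direct substitution also gives

$$(w/\rho)^{d-1}=\rho^{d-1}w/\ell^d=(w/\ell)^{d/2},\qquad nS^2(w/\ell)^{d/2}\le C. \tag{6}$$

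All statements below are for $S$ larger than a constant depending on $d$ and $s$.

Set $\tau_0=0$ and $\tau_n=S$. The parameter $\omega$ consists of the independent uniform variables

$$\tau_j\in[2j\ell,(2j+1)\ell]\quad(1\le j<n),\qquad u_j\in[\rho,2\rho],\quad v_j\in[1/2,1]^{d-1}\quad(0\le j<n).$$

Define a continuous path $\xi:\mathbb R\to\mathbb R^{d-1}$ that is zero for $\tau\le0$ and constant for $\tau\ge S$. On $(\tau_j,\tau_{j+1})$ its velocity is $v_j$, except that its first coordinate stays constant on $[\tau_j,\tau_j+u_j]$. Each coordinate $\xi_i$ is nondecreasing and 1-Lipschitz.

The valley, the background, and chamber $j$ (for $0\le j<n$) are described by

$$\begin{aligned}
r_{\rm v}(x)&=\max\{1,\ \|y-\xi(\tau)\|,\ \tau-S\},\\
r_{\rm b}(x)&=\max\{(\tau+2^s)^{1/s},\ \|y\|-\tau\},\\
r_j(x)&=\max\Big\{(t+2^s)^{1/s},\ |y_1-\xi_1(\tau_j)|,\ \max_{i\ge2}|y_i-\xi_i(\tau_j)|-t,\ t-2\rho\Big\},\qquad t=\tau-\tau_j.
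\end{aligned}$$

We set $r_{\rm b}=\infty$ for $\tau<0$ and $r_j=\infty$ for $\tau<\tau_j$, and we let

$$r=\min\{r_{\rm v},r_{\rm b},r_0,\dots,r_{n-1}\}.$$

Each of these functions is 2-Lipschitz where it is finite. Moreover, $r_j\ge r_{\rm v}$ at $\tau=\tau_j$ and $r_{\rm b}\ge r_{\rm v}$ at $\tau=0$. Thus $r$ is continuous and 2-Lipschitz on $\mathbb R^d$, and $r\ge1$.

For $\tau\ge0$, the functions $r_{\rm v}$ and $r_j$ are all at least $\max\{\|y\|-\tau,\tau-S\}$. If $r(x)<r_{\rm b}(x)$, it follows that $r_{\rm b}(x)=(\tau+2^s)^{1/s}>\tau-S$. Consequently,

$$\tau\ge0\ \text{ and }\ r(x)<r_{\rm b}(x)\quad\Longrightarrow\quad\tau\le2S\ \text{ and }\ r_{\rm b}(x)\le3w. \tag{7}$$

We smooth $r$ by the regularized distance construction of Lieberman (1985). Fix a smooth probability density $\psi$ supported in $B(0,1/20)$, and define $R(x)$ as the solution of

$$R=\Psi(x,R):=\int r(x-Rz)\psi(z)\,dz.$$

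The right-hand side is $1/10$-Lipschitz in $R$, so the solution exists, is unique, and is at least one. Let $W(x)=B(x,R(x)/20)$ be the averaging window.

**Lemma 4.** *The function $R$ is smooth and has the following properties.*

*(a) $\frac45R(x)\le r\le\frac65R(x)$ on $W(x)$.*

*(b) $\nabla R(x)$ is an average of $\nabla r$ over $W(x)$ with respect to a density, multiplied by a number in $[10/11,10/9]$.*

*(c) $R^s$ satisfies A1 on $\mathbb R^d$ with a constant depending only on $d$ and $s$.*

*(d) If $\tilde r$ and $\tilde R$ come from another parameter and $\tilde R(x)<R(x)$, then $\tilde r<r$ somewhere in $W(x)$.*

**Proof.** The number $R(x)$ is an average of $r$ over a set of diameter $R(x)/10$, which proves (a). The formula

$$\Psi(x,R)=R^{-d}\int r(x')\psi\big((x-x')/R\big)\,dx'$$

shows that $\Psi$ is smooth for $R>0$. Since $|\partial_R\Psi|\le1/10$, the implicit function theorem gives smoothness of $R$ and (b). In particular, $R$ is 3-Lipschitz.

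The construction commutes with the rescaling $r\mapsto r(a\,\cdot)/a$ of positive 2-Lipschitz functions. At a point where $R=1$, part (a) and the displayed formula bound each derivative of $\Psi$, and hence of $R$, by a constant. Rescaling gives $|D^kR|\le CR^{1-k}$, and thus $|D^k(R^s)|\le CR^{s-k}$, for $k\le\lceil s\rceil$.

Let $p_x$ be the Taylor polynomial of $R^s$ at $x$ of degree $\lceil s\rceil-1$, and let $a=\|x'-x\|$. If $a\le R(x)/6$, then $R\ge R(x)/2$ between $x$ and $x'$. The remainder at $x'$ is then at most $CR(x)^{s-\lceil s\rceil}a^{\lceil s\rceil}\le Ca^s$. If $a>R(x)/6$, then $R(x')^s$ and every term of $p_x(x')$ are at most $Ca^s$ in absolute value. This proves (c).

Finally, if $\tilde r\ge r$ on $W(x)$, then $\tilde\Psi(x,R(x))\ge R(x)$. Since $R'\mapsto R'-\tilde\Psi(x,R')$ is increasing, we get $\tilde R(x)\ge R(x)$. This proves (d). □

Our example is

$$f(x)=\Lambda R(x)^s-\tau,$$

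where $\Lambda$ is a sufficiently large constant depending only on $s$. By Lemma 4(c), $f$ satisfies A1 with a constant $C_0\ge1$ depending only on $d$ and $s$.

We have $f(0)\le C$, and $f\ge-2S$ for $\tau\le2S$. For $\tau>2S$, (7) gives $r=r_{\rm b}\ge\tau^{1/s}$, so $f\ge0$ provided that $\Lambda\ge(6/5)^s$. Hence

$$f(0)-\inf f\le3S. \tag{8}$$

The next lemma shows that $f$ is steep everywhere except near the end $x^*=(S,\xi(S))$ of the valley.

**Lemma 5.** *Let $\mathbb Y=[-D',D']^d$ with $3S\le D'\le\infty$. At every $x\in\mathbb Y$ with $\|x-x^*\|>2$, there is a direction $e$, feasible for $\mathbb Y$, with $\|e\|\le1$ and $\partial_ef(x)\le-1$.*

**Proof.** Split the norms and absolute values in $r_{\rm v}$, $r_{\rm b}$, and $r_j$, so that each function becomes a maximum of *pieces* of four kinds:

- the constant $1$;
- the *floors* $(\tau+2^s)^{1/s}$ and $(t+2^s)^{1/s}$;
- the *fronts* $\tau-S$ and $t-2\rho$;
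- the *sides*, each equal to $\pm y_i$ plus a 1-Lipschitz function of $\tau$.

The *sign* of a side is its coefficient of $y_i$. We call the side $y_1-\xi_1(\tau_j)$ the *lid* of chamber $j$.

A piece is *active* at $x'$ if both it and the function it belongs to equal $r(x')$. For a piece of $r_j$, we also require $r_j(x')<r_{\rm b}(x')$. Some piece is active at every point. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Thus, almost everywhere, $\nabla r$ is the gradient of an active piece.

Fix $x=(\tau,y)$. Write $R=R(x)$, $W=W(x)$, and $\theta_i=\operatorname{sgn}(y_i-\xi_i(\tau))$. Call a piece *present* if it is active somewhere in $W$. By Lemma 4(a), a present side is at least $3R/5$ throughout $W$.

A side of sign $\pm$ in coordinate $i$, other than a lid, is at most $\pm(y_i'-\xi_i(\tau'))$ at any point $(\tau',y')$ where it is active. This follows because $\xi_i$ is nondecreasing and 1-Lipschitz, with $\xi_i(0)=0$. The latter expression is then at least $4R/5$ at that point, and hence positive on $W$. Therefore,

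$$\text{every present side in coordinate }i\text{, except possibly a lid, has sign }\theta_i. \tag{9}$$

*Case 1: the constant is present, or $\tau=-D'$.* We claim that only the constant and the sides of $r_{\rm v}$ can be present.

If the constant is present, then $R\le5/4$ and $r\le3/2$ on $W$. This excludes $r_{\rm b}$ and every $r_j$, which are at least $2$. It also excludes the front $\tau-S$, whose presence would force $\|x-x^*\|\le2$. In addition, $\tau\le S+2<D'$. If instead $\tau=-D'$, then $r(x)\le D'$, so $W$ lies in the half-space of negative first coordinate, and the claim is immediate.

Take $e=(1,-\theta)$. This direction is feasible because $0\le\xi_i\le S$. By (9), no present piece increases along $e$. Lemma 4(b) gives $\partial_eR(x)\le0$, and so $\partial_ef(x)\le-1$.

*Case 2: all other points.* We find a vector $a=(1,a_1,\dots,a_{d-1})$ with $\|a\|\le2$ such that $-a$ is feasible and every present side or front increases along $a$ at rate at least $1/4$ in $W$. By (9), the choice $a_i=2\theta_i$ works unless $\theta_1\le0$ and the lid of some chamber $j$ is present.

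In that exceptional situation,

$$\xi_1(\tau)-\xi_1(\tau_j)\ge y_1-\xi_1(\tau_j)\ge3R/5.$$

Every $(\tau',y')\in W$ therefore has $y_1'>\xi_1(\tau_j)$ and $\xi_1(\tau')>\xi_1(\tau_j)$. The second inequality means that $\tau'>\tau_j+u_j$. Where the lid is active, (7) gives $r_j\le3w$. It follows that $R\le4w$ and that $\tau'\le\tau_j+2\rho+4w<\tau_{j+1}$ on $W$. Hence $\xi_1'=v_{j,1}\ge1/2$ throughout $W$.

The sides $-y_1-\tau$ and $\xi_1(\tau_k)-y_1$ for $k\le j$ are negative on $W$, and $r_k=\infty$ on $W$ for $k>j$. By (9), the only sides in coordinate $1$ that can be present are thus lids and $\xi_1(\tau)-y_1$. Replace $a_1$ by $1/4$. Both kinds of side now increase at rate at least $1/4$. The direction $-a$ remains feasible because $0<y_1\le S$.

Where a floor is active, its derivative along $a$ is $r^{1-s}/s$. Since $R\ge1$, we conclude that $\partial_ar\ge cR^{1-s}$ almost everywhere in $W$, with $c$ depending only on $s$. By Lemma 4(b), $\partial_af(x)\ge c\Lambda-1\ge2$ for large $\Lambda$. Take $e=-a/2$. □

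It remains to show that one run reveals little about $x^*$. Choose $J$ uniformly from $\{0,\dots,n-1\}$, independently of $\omega$. Form $\tilde\omega$ by keeping $\tau_j$ for $j\le J$ and $(u_j,v_j)$ for $j<J$, and redrawing all other variables. Then $(\omega,\tilde\omega)$ has the same law as $(\tilde\omega,\omega)$. Objects built from $\tilde\omega$ carry a tilde.

**Lemma 6.** *For all $\omega$ and $x$, we have $\mathbb E[(f(x)-\tilde f(x))_+^2\mid\omega]\le C/n$.*

**Proof.** Fix $\omega$, $J$, and $x=(\tau,y)$. Write $R=R(x)$ and $t=\tau-\tau_J$.

We have $(f(x)-\tilde f(x))_+\le\Lambda R^s$. By Lemma 4(d), this difference vanishes unless some $x'=(\tau',y')\in W(x)$ satisfies $\tilde r(x')<r(x')$.

The two constructions share $r_{\rm b},r_0,\dots,r_J$, and they agree completely up to time $\tau_J$. Hence $\tau'>\tau_J$, and $\tilde r(x')$ is attained by $\tilde r_{\rm v}$ or by some $\tilde r_k$ with $k>J$. Since $\tilde r(x')<r(x')\le r_{\rm b}(x')$, applying (7) to $\tilde\omega$ gives

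$$\tilde r(x')<r(x')\le3w,\qquad R\le4w,\qquad R^{2s}\le CS^2.$$

One of the following three events must therefore occur.

*(i) A later chamber is near $x$: $\tilde r_k(x')\le3w$ for some $k>J$.* Then

$$|\tau-\tilde\tau_k|\le3\rho,\qquad|y_1-\tilde\xi_1(\tilde\tau_k)|\le4w,\qquad|y_i-\tilde\xi_i(\tilde\tau_k)|\le3\rho\quad(i\ge2).$$

For the given $\tau$, at most one index $k$ is possible. The variable $\tilde\tau_k$ has density $1/\ell$. Given all variables except $\tilde v_{k-1}$, the point $\tilde\xi(\tilde\tau_k)$ is uniform on a box with sides at least $\ell/4$. This event thus has probability at most $C\rho^{d-1}w/\ell^d$.

*(ii) The valley is near $x$ after its exit time: $\tilde r_{\rm v}(x')\le3w$ and $\tau'\ge\tau_J+\tilde u_J$.* Condition on all variables except $\tilde u_J$ and $\tilde v_J$, and put $\bar t=\min\{\tau,\tilde\tau_{J+1}\}-\tau_J$. The event requires

$$\|y-\tilde\xi(\tau)\|\le4w\qquad\text{and}\qquad\tilde u_J\le\bar t+w.$$

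In particular, it requires $\bar t\ge\rho/2$. Up to terms fixed by the conditioning, $\tilde\xi_i(\tau)$ equals $\tilde v_{J,i}\bar t$ for $i\ge2$, and $\tilde\xi_1(\tau)$ equals $\tilde v_{J,1}(\bar t-\tilde u_J)_+$.

Each $\tilde v_{J,i}$ with $i\ge2$ is therefore confined to an interval of length $Cw/\rho$. For each value of $\tilde v_{J,1}$, the variable $\tilde u_J$ is confined to a set of measure $Cw$. This event has probability at most $C(w/\rho)^{d-1}$.

*(iii) The groove in chamber $J$ is near $x$: $\tilde r_{\rm v}(x')<r(x')$ and $0<\tau'-\tau_J<\tilde u_J$.* This requires $|t|\le3\rho$, which holds for at most one value of $J$.

Here $\tilde\xi_1(\tau')=\xi_1(\tau_J)$ and $\|\tilde\xi(\tau')-\xi(\tau_J)\|\le\tau'-\tau_J$. So the sides and the front of $r_J$ are all at most $\tilde r_{\rm v}(x')$ at $x'$. Since $\tilde r_{\rm v}(x')<r(x')\le r_J(x')$, the value $r_J(x')$ must equal its floor. Consequently,

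$$\tfrac45R\le(t_++R/20+2^s)^{1/s}\le t_+^{1/s}+R/20+3.$$

If $t<1$, this gives $R\le C$, and the event contributes at most $C$ to the expectation.

If $t\ge1$, it gives $R\le Ct^{1/s}$. The event also requires $\|y-\tilde\xi(\tau)\|\le2R$. Considering the coordinates $i\ge2$, this has probability at most $C(R/t)^{d-2}$. The contribution is then at most

$$CR^{2s}(R/t)^{d-2}\le Ct^{\,2-(d-2)(1-1/s)}\le C,$$

because $(d-2)(1-1/s)>\gamma-2>2$.

Averaging over $J$ and using (6), the expectation is at most

$$C/n+CS^2(w/\ell)^{d/2}\le C/n.\qquad\square$$

Rescaling this example gives the lower bound above the threshold.

**Theorem 2.** *Let $\gamma>4$, $K\ge1$, and $\mathbb X=[-D,D]^d$ with $D\le\infty$. If $T'=\min\{T,D/\delta\}$ exceeds a constant depending only on $d$ and $s$, then*

$$N^*\ge c\,\frac{\sigma^2}{\epsilon^2}\,(T')^{(\gamma-4)/(d+2)}.$$

**Proof.** Put $\kappa=(4C_0)^{-1/(s-1)}\le1$ and $S=\kappa T'/12$. Define

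$$H_\omega(x)=\frac{4\epsilon}\kappa f(\kappa x/\delta).$$

This function satisfies A1 with constant $4C_0\kappa^{s-1}\epsilon/\delta^s=\epsilon/\delta^s\le L$. It satisfies A2 by (8). The rescaled domain is $\mathbb Y=[-D',D']^d$ with $D'=\kappa D/\delta\ge3S$.

Let $z\in\mathbb Y$ with $\|z-x^*\|>3$, and minimize $f+\frac12\|\cdot-z\|$ over $\mathbb Y\cap B(z,\kappa)$. By Lemma 5, a minimizer $z'$ must satisfy $\|z'-z\|=\kappa$. Hence $f(z')\le f(z)-\kappa/2$, which corresponds to a decrease of $2\epsilon$ in $H_\omega$ within distance $\delta$. Every $(\delta,\epsilon)$-local minimizer $x$ therefore satisfies $\|\kappa x/\delta-x^*\|\le3$.

Given all variables except $\tilde v_{n-1}$, the coordinate $\tilde\xi_2(S)$ is uniform on an interval of length at least $\ell/2$. Thus $\|x^*-\tilde x^*\|>6$ with probability at least $1-24/\ell\ge3/4$, and in that case no answer is correct for both objectives.

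By Lemma 6, Lemma 3 applies with $\nu=C\epsilon^2/n$. It gives $N^*\ge cn\sigma^2/\epsilon^2$. □

### 4.3. The Critical Dimension

The upper and lower bounds now combine into our main result.

**Theorem 3.** *Fix $d\ge1$, $s\ge1$, positive $L,\Delta,\sigma$, a number $K\ge K_0$, and $\mathbb X=[-D,D]^d$ with $0<D\le\infty$. Let $\epsilon\to0$ with $\delta=K(\epsilon/L)^{1/s}$. For the class of problems satisfying A1–A3,*

$$N^*=V\epsilon^{-o(1)}\quad\text{if and only if}\quad d(1-1/s)\le4.$$

**Proof.** If $\gamma\le4$, combine Theorem 1 with Proposition 3. If $\gamma>4$, then $T'$ grows at least as fast as a multiple of $\epsilon^{-1/s}$. Theorem 2 then shows that $N^*/V$ grows at least as a positive power of $1/\epsilon$. □

For $s=1$, no restriction to fixed $K$ is needed. Corollary 1 and Proposition 3 give

$$N^*=\Theta\big(\sigma^2(L\delta)^d/\epsilon^{d+2}\big)$$

whenever $L\delta/\epsilon\ge K_0$, $D\ge\delta$, $T\ge20$, and $\sigma/\epsilon\ge(\log T)^{d+1}$. The implied constants depend only on $d$.

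For $s=2$, the threshold carries over to the usual stationarity criterion. The choice of norm below affects only the constants.

**Corollary 2.** *Let $\mathbb X=\mathbb R^d$ and $s=2$, and fix positive $L,\Delta,\sigma$. Let $N_\nabla(\zeta)$ be the least budget that yields a point with $\|\nabla H\|_1\le\zeta$ with probability at least $2/3$ on every problem satisfying A1–A3. As $\zeta\to0$:*

*(a) $N_\nabla(\zeta)=\Theta(\zeta^{-4})$ for $d\le3$;*

*(b) $N_\nabla(\zeta)$ is $\Omega(\zeta^{-4})$ and $\tilde O(\zeta^{-4})$ for $4\le d\le7$;*

*(c) $N_\nabla(\zeta)$ is $\Omega(\zeta^{-4-(d-8)/(d+2)})$ and at most $\zeta^{-d/2-o(1)}$ for $d\ge8$.*

*In particular, $N_\nabla(\zeta)=\zeta^{-4-o(1)}$ if and only if $d\le8$.*

**Proof.** Take $\delta=\zeta/(2L)$ and $\epsilon=\zeta^2/(4L)$. Then $K=1$, $\gamma=d/2$, and $T=4L\Delta/\zeta^2$. By A1, every $(\delta,\epsilon)$-local minimizer satisfies

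$$\|\nabla H(x)\|_1\le\epsilon/\delta+L\delta=\zeta.$$

Theorem 1 therefore gives all the upper bounds.

For $d\ge9$, consider the objectives in the proof of Theorem 2. By Lemma 5, they satisfy $\|\nabla H_\omega(x)\|_1\ge4\epsilon/\delta=2\zeta$ whenever $\|\kappa x/\delta-x^*\|>2$. That proof thus applies to the present criterion and gives the lower bound in (c).

Finally, in any dimension, let $b=d\zeta/L$, let $e_1$ be the first unit vector, and put

$$H_\pm(x)=2\zeta\sqrt{b^2+\|x\mp be_1\|_2^2}.$$

Both functions satisfy A1, and they satisfy A2 for small $\zeta$. Their correct answers lie in the disjoint open Euclidean balls of radius $b$ about $\pm be_1$. Since $|H_+-H_-|\le4\zeta b$, Lemma 3, applied to this pair in random order, gives $N_\nabla(\zeta)\ge c\sigma^2L^2\zeta^{-4}$. □

## 5. Conclusions and Future Research

Under Assumptions A1–A3, a suitably built promising area makes finding a local minimizer almost as cheap as checking one, provided that $d(1-1/s)\le4$. Above this threshold, no algorithm can do so for neighborhoods of radius of order $\epsilon^{1/s}$. The favorable range includes Lipschitz problems in every dimension and problems with Lipschitz gradient in up to eight dimensions.

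Several questions remain open. For $\gamma>4$, our bounds show that the extra cost is polynomial, but they do not determine its exponent or its dependence on $K$. For $2\le\gamma\le4$, we have not determined the smallest possible subpolynomial factor.

The results also have practical limits. The constants grow at least exponentially with $d$, the algorithm needs $s$, $L$, $\Delta$, and $\sigma$ as inputs, and we have not tested it numerically. Our rates are for NPAS and do not apply to SPAS itself. It would be useful to know whether a method that reuses all past observations and estimates these parameters as it proceeds can attain the same bounds.
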